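# Low-Rank Clients Can Beat the Full-Rank Average: The Exact Threshold and Round Complexity of Federated Spike Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank updates save communication in federated learning (FL), and Park and Klabjan observed that with many clients they can also outperform full-rank averaging. We determine when such a gain exists in the rank-one spiked model of $d\times d$ client Hessians, with noise from any invariant ensemble with a convex polynomial potential. With many clients, the recovery threshold of the averaged Hessian is set by the variance of the noise. The threshold of the federation is set by its free Fisher information, and is strictly better for every non-Gaussian ensemble. Client-side rank truncation alone can gain an unbounded factor. For any fixed number of heterogeneous clients, we then show that one explicit number $\rho$ governs all protocols. If $\rho<1$, recovery with $o(d^2)$ bits is impossible. If $\rho>1$, a new non-backtracking algorithm with rank-$r$ messages succeeds in $(1+o(1))\log(d/r)/\log\rho$ rounds. No protocol with the same bit budget is faster, whatever its local computation or encoding.

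## 1 Introduction

Park and Klabjan [1] model a client's Hessian as a shared low-rank matrix plus Wigner noise. They argue that clients have a higher stable rank than the server, and conjecture that restricting clients to low rank therefore acts as a regularizer. In their experiments, low-rank training overtakes FedAvg as the number of clients grows.

This raises two questions. Can clients that send low-rank messages learn something that cannot be learned from the exact full-rank average? And what is the best that any method can do with that much communication?

For identical clients with Gaussian Wigner noise, the answer to the first question is no, because the average is a sufficient statistic. We show that this case is the exception. Averaging pushes every noise spectrum toward the semicircle law, and in doing so it erases information. We study the task of finding the shared direction when no client can find it alone. Our contributions are as follows.

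1. We find the many-client recovery threshold. It is attained by a client-side spectral filter, and it strictly improves on every estimator based on the average unless the noise is Gaussian (Theorem 3.1).
2. We prove a form of the regularization conjecture. For a broad class of ensembles, clients have a higher stable rank than the server, and reducing their rank before averaging strictly helps (Corollary 3.2).
3. We prove a lower bound for arbitrary interactive protocols, with the exact threshold and the exact growth rate per round (Theorem 3.3).
4. We give a low-rank algorithm that matches both (Theorem 4.1).

## 2 Related Work

**Spiked models with structured noise.** Benaych-Georges and Nadakuditi [2] found the threshold of PCA under invariant noise. For one matrix with an entrywise prior, Barbier et al. [3] and Dudeja, Liu and Ma [4] derived optimal spectral preprocessing. The function $\varphi$ below is theirs. With one matrix and a uniformly random spike, preprocessing cannot improve on PCA, so our gain requires several clients. Thresholds for several views are known under Gaussian noise and without communication constraints [5, 6]. Theorem 3.1 is a free-probability analogue of the result of Perry et al. [7] on entrywise transforms and classical Fisher information. Free Fisher information and its Cramér–Rao inequality are due to Voiculescu [8].

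**Distributed PCA and lower bounds.** Distributed PCA methods such as [9, 10] aim to match PCA on the pooled matrix. Lower bounds on adaptivity for spiked matrices are known for matrix–vector queries [11]. For $k$ linear measurements per round, Kacham and Woodruff [12] prove that $\Omega(\log(d^2/k)/\log\log d)$ rounds are needed. Our clients may compute arbitrary functions of their data, and we obtain the leading constant. As in [13], we write the score of a transcript as a conditional expectation.

**Non-backtracking methods.** Our algorithm adapts the non-backtracking idea from community detection [14], with clients in place of vertices. Its analysis uses the word decomposition behind Haagerup-type inequalities [15], and a factorization that is an instance of conditional freeness [16].

## 3 Analyzing the Information Held by Clients

**Notation and problem setup.** Let $V$ be a convex polynomial of degree at least two. Let $Q_V$ be the law on real symmetric $d\times d$ matrices with density proportional to $\exp(-\frac d2\operatorname{tr}V(W))$. Gaussian Wigner noise is the case $V(t)=t^2/2$.

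The limiting spectral law $\mu$ has density $\chi(t)\sqrt{(b-t)(t-a)}$ on an interval $[a,b]$, where

$$\chi(t)=\frac1{2\pi^2}\int_a^b\frac{V'(t)-V'(s)}{t-s}\frac{ds}{\sqrt{(b-s)(s-a)}}>0 .$$

For smooth $f$ it satisfies

$$\int V'f\,d\mu=\iint\frac{f(s)-f(t)}{s-t}\,d\mu(s)\,d\mu(t). \tag{1}$$

See [17] for both facts. We shift $\mu$ to have mean zero, and write $\sigma^2$ for its variance and $g_\mu(z)=\int(z-t)^{-1}d\mu(t)$. Its *free Fisher information* is $\Phi=\int V'^2d\mu$.

There are $K\ge2$ clients. Client $k$ holds

$$Y_k=\theta_k\,vv^\top+W_k,\qquad W_k\sim Q_{V_k},$$

where $v$ is uniform on the unit sphere and $v,W_1,\dots,W_K$ are independent. The parameters are known and do not depend on $d$. We assume $0<\theta_k<1/g_{\mu_k}(b_k)$, so every client is below its own PCA threshold. The *overlap* of a unit-norm estimator $\hat v$ is $\mathbb E\langle v,\hat v\rangle^2$.

For each client, dropping the index $k$, define

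$$P(s)=\int\frac{V'(s)-V'(t)}{s-t}\,d\mu(t),\qquad \varphi=1-\theta V'+\theta^2P,\qquad \kappa=\int\Big(\frac1\varphi-1\Big)^2d\mu .$$

By (1), $g_\mu^2-V'g_\mu+P=0$. Hence $\varphi(s)=|1-\theta g_\mu(s+i0)|^2>0$ on $[a,b]$, and $d\nu=d\mu/\varphi$ is the probability measure with Stieltjes transform $g_\mu/(1-\theta g_\mu)$. This measure describes how $v$ is spread over the client's bulk eigenvectors, and $\kappa=\chi^2(\nu\|\mu)>0$. As $\theta\to0$, we have $\kappa=\theta^2\Phi+O(\theta^3)$.

### 3.1 What the Full-Rank Average Loses

In the *many-client limit*, all clients have the same $V$ and $\theta=\lambda/\sqrt K$, and we let $d\to\infty$ and then $K\to\infty$. For a continuous filter $f$ with $\int fV'd\mu>0$, define its efficiency

$$e(f)=\frac{\big(\int fV'\,d\mu\big)^2}{\operatorname{Var}_\mu f}.$$

By (1), $\int V'd\mu=0$ and $\int tV'd\mu=1$. So the identity filter has efficiency $1/\sigma^2$. By Cauchy–Schwarz, the largest efficiency is $e(V')=\Phi$. In particular $\sigma^2\Phi\ge1$, with equality only for quadratic $V$.

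**Theorem 3.1 (Many-client threshold).** *In the many-client limit:*

*(a) The best overlap achievable from $\sum_kY_k$ tends to $(1-\sigma^2/\lambda^2)_+$. If $\lambda<\sigma$, it tends to $0$ as $d\to\infty$ for every sufficiently large fixed $K$.*

*(b) If $\lambda^2e(f)>1$, the overlap of the top eigenvector of $\sum_kf(Y_k)$ tends to $1-1/(\lambda^2e(f))$.*

*(c) If $\lambda^2\Phi<1$, every estimator based on $(Y_1,\dots,Y_K)$ has $\limsup_d\mathbb E\langle v,\hat v\rangle^2=O(K^{-1/4})$.*

Thus the average needs $K\theta^2>\sigma^2$, while the federation needs only $K\theta^2>1/\Phi$.

Now consider the rank-reducing filter $f_\tau(t)=\operatorname{sign}(t)(|t|-\tau)_+$. A client obtains $AB=f_\tau(Y_k)$ by minimizing the weight-decayed loss $\|Y_k-AB\|_F^2+\tau(\|A\|_F^2+\|B\|_F^2)$, with inner dimension at least the rank of $f_\tau(Y_k)$. Write $\operatorname{srank}(W)=\|W\|_F^2/\|W\|_{\rm op}^2$.

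**Corollary 3.2 (Stable rank and regularization).** *Let $V$ be even, with nonnegative coefficients and degree at least four. In the many-client limit, $\operatorname{srank}(\sum_kW_k)/d\to1/4$, while $\operatorname{srank}(W_k)/d$ has a strictly larger limit. Moreover, $e(f_\tau)>1/\sigma^2$ for all small $\tau>0$.*

For these ensembles, truncating before averaging gives a better threshold and a better overlap than any processing of the full-rank average.

### 3.2 Limits of Arbitrary Protocols

A *protocol* runs in rounds. In each round, every client writes a binary string on a public board. The string may be any randomized function of the client's matrix and of the earlier rounds. Its length is determined by the earlier rounds and may be zero. The server computes $\hat v$ from the board. Local computation and server broadcasts are therefore free.

Define $\rho>0$ by

$$\sum_{k=1}^K\frac{\kappa_k}{\rho+\kappa_k}=1. \tag{2}$$

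This is the Perron root of the matrix $(\kappa_k\mathbf 1_{j\ne k})_{k,j}$, with eigenvector $p_k=\kappa_k/(\rho+\kappa_k)$. We have $\rho>1$ exactly when $\sum_k\kappa_k/(1+\kappa_k)>1$. For identical clients, $\rho=(K-1)\kappa$.

**Theorem 3.3 (Lower bound).** *Fix $K$ and $(V_k,\theta_k)_{k\le K}$. Suppose each client sends at most $B$ bits in total, and put $R=B/d+\log d$.*

*(a) If $\rho<1$, then $\mathbb E\langle v,\hat v\rangle^2\le CR/d$, for any number of rounds.*

*(b) If $\rho\ge1$ and there are $T$ rounds, then for every $\varepsilon>0$,*

$$\mathbb E\langle v,\hat v\rangle^2\le C_\varepsilon(\rho+\varepsilon)^T\,R/d .$$

*The constants depend only on the fixed parameters and on $\varepsilon$.*

The proof measures, in squared Wasserstein distance, how far the board has moved the law of each client's score. Calling this quantity $D_k$, we show that every protocol satisfies

$$D_k\le(1+\varepsilon)\,\kappa_k\sum_{j\ne k}D_j+C_\varepsilon R. \tag{3}$$

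A client can amplify what the others have revealed by a factor $\kappa_k$. Anything more costs order $d$ bits per unit.

## 4 Federated Non-Backtracking Updates

### 4.1 FedNB Algorithm

Inequality (3) suggests that each client should respond only to the messages of the others. Let $n_k=1/\varphi_k-1$ on $[a_k,b_k]$, extended continuously by constants, and put $N_k=n_k(Y_k)$. For Wigner noise, applying $N_k$ amounts to one local linear solve.

> **Algorithm 1: FedNB.** Parameters: rank $r$, cycle length $L$, number of cycles $m$, output rank $r_0$.
>
> 1. The server draws $X\in\mathbb R^{d\times r}$ with standard Gaussian entries.
> 2. Repeat $m$ times:
>    - Set $X_k\leftarrow X$ for all $k$.
>    - For $L$ rounds, client $k$ uploads $A_k=N_kX_k$, and the server returns $X_k\leftarrow\sum_{j\ne k}A_j$.
>    - Set $X\leftarrow\sum_kA_k$.
> 3. Return a uniformly random unit vector in the span of the top $r_0$ left singular vectors of $X$.

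### 4.2 Convergence Analysis

**Theorem 4.1 (Exact round complexity).** *Let $\rho>1$ and $\log d\le r\le d^{1-\delta}$ for a fixed $\delta>0$. Put*

$$T^\star=\frac{\log(d/r)}{\log\rho}.$$

*For every $\varepsilon>0$, FedNB with suitable parameters and $O(\log d)$ bits per entry has overlap bounded away from zero after at most $(1+\varepsilon)T^\star$ rounds. Every protocol with $O(dr\log d)$ bits per client per round and at most $(1-\varepsilon)T^\star$ rounds has overlap tending to zero.*

In the many-client limit, $\rho\to\lambda^2\Phi$. Combining this with Theorem 3.1(a) answers the first question of the introduction.

**Corollary 4.2 (Separation).** *Let $V$ be non-quadratic, let $1/\Phi<\lambda^2<\sigma^2$, and let $\theta=\lambda/\sqrt K$ with $K$ large and fixed. As $d\to\infty$, every estimator based on the exact average has vanishing overlap. FedNB with rank $\lceil\log d\rceil$ has overlap bounded away from zero.*

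## 5 Examples

**Scaling with the number of clients.** For Wigner noise, $\kappa=\theta^2/(1-\theta^2)$. Fix the total signal $\Lambda=K\theta^2>1$ and split it among $K>\Lambda$ clients. Then

$$T^\star=\frac{\log(d/r)}{\log\big(\Lambda(K-1)/(K-\Lambda)\big)} .$$

This increases with $K$ toward $\log(d/r)/\log\Lambda$. Splitting the same data among more clients slows down even the best algorithm, by exactly this amount.

**An unbounded gain from truncation.** Let $V\propto t^{2p}$, scaled so that $b=1$. Then $\mu$ is the Ullman law [18]. It is the law of an arcsine variable times an independent $U^{1/(2p)}$, with $U$ uniform on $[0,1]$. Its moments are $m_{2j}=\binom{2j}{j}4^{-j}\frac{p}{p+j}$, and $V'=t^{2p-1}/m_{2p}$. Therefore

$$\sigma^2\Phi=\frac{m_2\,m_{4p-2}}{m_{2p}^2}\sim\frac{\sqrt{2\pi p}}3 .$$

Take $\tau=1-1/p$. For fixed $c>0$ we have $\mu(|t|>1-c/p)\asymp p^{-1/2}$, and $|V'|\asymp\sqrt p$ on that set. So $\int f_\tau V'd\mu\gtrsim1/p$ and $\operatorname{Var}f_\tau\lesssim p^{-5/2}$, which gives $e(f_\tau)\gtrsim\sqrt p$. If each client keeps only an $O(p^{-1/2})$ fraction of its eigenpairs, recovery needs order $\sqrt p$ times fewer clients than with full-rank averaging.

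## 6 Conclusion

In the spiked model, client-side rank reduction can give a real statistical gain, and the gain comes from the non-semicircular shape of the client spectra. Low-rank messages attain the best threshold available to subquadratic communication, in the optimal number of rounds.

These results concern estimation of one shared direction with known noise laws. They do not analyze neural network training or the FedLoRU iterates of [1]. We have not optimized the overlap in Theorem 4.1. For fixed $K$ and non-Gaussian noise, we leave open whether order $d^2$ bits can succeed when $\rho<1$.

## Appendix A: Proof of the Main Theorems

Throughout, $d$ is large and $\overline{\operatorname{tr}}=d^{-1}\operatorname{tr}$. For a random vector, $\|y\|=(\mathbb E|y|^2)^{1/2}$. We write $\mathrm{KL}(y\mid Z\,\|\,Q)$ for the expected divergence of the conditional law of $y$ from $Q$, where $Q$ may depend on $Z$.

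### A.1 Useful Lemmas

We use four published results.

**(F1) Rigidity** ([19, Theorem 2.4] and [17]). Let $\gamma_i$ be the $i/d$ quantile of $\mu$. With probability $1-O(e^{-d^c})$, the increasing eigenvalues of $W\sim Q_V$ satisfy $\max_i|\lambda_i-\gamma_i|\le d^{-3/5}$. Every moment of $\|W\|_{\rm op}$ is bounded in $d$.

**(F2) Strong freeness** [20]. Normalized traces and operator norms of polynomials in independent GOE matrices converge to those of free semicircular variables.

**(F3) Log-Sobolev and transport inequalities** [21, 22].

- If $x$ has density $e^\psi$ relative to $N(0,\Sigma)$ and $\Sigma\preceq MI$, its divergence is at most $\frac M2\|\nabla\psi(x)\|^2$.
- If $\mathrm{KL}(y\mid Z\,\|\,N(0,\Sigma))\le\delta$ and $\Sigma\preceq MI$, there is $y^\circ$ with conditional law $N(0,\Sigma)$ given $Z$ and $\|y-y^\circ\|^2\le2M\delta$.
- If $U$ is Haar on $SO(d)$, there is a Haar $U^\circ$ independent of $Z$ with $\mathbb E\|U-U^\circ\|_F^2\le C\,I(U;Z)/d$. Also, $1$-Lipschitz functions of $U$ are sub-Gaussian with variance proxy $C/d$.

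**(F4) The Föllmer process** [23]. Let $x$ have density $e^\psi$ relative to $N(0,G)$, with $h=\nabla\psi(x)\in L^2$. Reweight a Brownian motion $X$ of covariance $G$ by $e^{\psi(X_1)}$, and identify $X_1=x$. Then $X$ has drift $Gh_t$, where $h_t=\mathbb E[h\mid X_s,\,s\le t]=\mathbb E[h\mid X_t]$. A Brownian motion of covariance $G$ with adapted drift $Gu_t$ has divergence at most $\frac12\mathbb E\int u_t^\top Gu_t\,dt$ from the driftless one.

**The free model.** Let $\mathcal H_k^\circ$ be the space of centered functions in $L^2(\mu_k)$. The free product space $\mathcal H$ is the orthogonal sum of $\mathbb R\Omega$ and the word spaces $\mathcal H^\circ_{k_1}\otimes\dots\otimes\mathcal H^\circ_{k_n}$ with consecutive indices distinct. It carries free operators $w_k$ with laws $\mu_k$. For centered $f$,

$$f(w_k)=\ell_k+\pi_k+\ell_k^* . \tag{4}$$

Here $\ell_k$ prepends $f$ to words not starting with $k$ (including $\Omega$) and kills the others. The operator $\pi_k$ is the compression of $f(w_k)$ to words starting with $k$. Thus $\|\ell_k\|_{\rm op}^2=\int f^2d\mu_k$.

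Put $y_k=w_k+\theta_k\Omega\Omega^*$. It preserves $\mathcal H_k=\mathbb R\Omega\oplus\mathcal H_k^\circ$ and equals $w_k$ on $\mathcal H_k^\perp$. Its spectral measure at $\Omega$ is $\nu_k$.

**Lemma A.1.** *Let $S$ be a fixed polynomial in $W_1,\dots,W_K,vv^\top$, and let $\mathsf s$ be the same polynomial in $w_1,\dots,w_K,\Omega\Omega^*$. Then $v^\top Sv\to\langle\Omega,\mathsf s\Omega\rangle$ in probability. If $vv^\top$ occurs in no monomial, or in every monomial, then also $\|S\|_{\rm op}\to\|\mathsf s\|_{\rm op}$.*

*Proof.* By (F1), $W_k$ is within $o(1)$ in operator norm of a continuous monotone function of a GOE matrix with the same eigenvectors. So (F2) gives convergence of traces and norms of polynomials in the $W_k$. Since $v$ is independent of these matrices, their quadratic forms in $v$ concentrate at their normalized traces. This gives the first claim. If every monomial contains $vv^\top$, then $S$ has bounded rank, and its norm is a continuous function of finitely many such quadratic forms. ∎

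We also apply this lemma to continuous functions of $W_k$ and $Y_k$, by uniform polynomial approximation.

### A.2 Proof of Theorem 3.1

Recall that the measure with Stieltjes transform $g/(1-\lambda g)$, where $g$ belongs to a semicircle law of variance $s^2$, has at most one atom. This atom has mass $(1-s^2/\lambda^2)_+$ and lies at $\lambda+s^2/\lambda$ [2].

**Part (b).** Center $f$, and put $s^2=\operatorname{Var}_\mu f$ and $\lambda_f=\lambda\int fV'd\mu$, so that $\lambda_f>s$. The operator $e_k=f(y_k)-f(w_k)$ is supported on $\mathcal H_k$. Its norm tends to zero with $\theta$, and

$$\langle\Omega,e_k\Omega\rangle=\int f\,d\nu=\theta\int fV'd\mu+O(\theta^2).$$

The spaces $\mathcal H_k^\circ$ are orthogonal. Hence $\sum_ke_k$ differs from $K\langle\Omega,e_1\Omega\rangle\Omega\Omega^*$ by at most $(2\sqrt K+1)\|e_1\|_{\rm op}$. By Lemma A.1, in the many-client limit $K^{-1/2}\sum_kf(Y_k)$ is within $o(1)$ in operator norm of

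$$S'=\lambda_f\,vv^\top+K^{-1/2}\sum_kf(W_k).$$

By (4) and orthogonality of ranges, the noise term has norm at most $2s+o(1)$. By the free central limit theorem, its spectral law tends to the semicircle law of variance $s^2$. So the spectral measure of $S'$ at $v$ tends to the measure recalled above.

By interlacing, at most one eigenvalue of $S'$ exceeds $2s+o(1)$. This eigenvalue therefore tends to $\lambda_f+s^2/\lambda_f>2s$, and its eigenvector has overlap tending to $1-s^2/\lambda_f^2$. The Davis–Kahan theorem transfers this to $\sum_kf(Y_k)$.

**Part (a).** The lower bound is part (b) with $f(t)=t$. For the upper bound, let $S=\sum_kY_k$ have eigenvectors $u_i$. By orthogonal invariance, the posterior of $v$ is unchanged by flipping the sign of any coordinate $\langle v,u_i\rangle$. So $\mathbb E[vv^\top\mid S]$ is diagonal in this basis, and every estimator has overlap at most $\mathbb E\max_i\langle v,u_i\rangle^2$.

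This maximum is the largest atom of the spectral measure of $S/\sqrt K$ at $v$. The largest atom is upper semicontinuous under weak convergence, which gives the bound $(1-\sigma^2/\lambda^2)_+$.

Now fix $K$ and let $F=1/g_{\mu^{\boxplus K}}$. The spectral measure of $S$ at $v$ tends to a measure on $[-CK,CK]$ with transform $1/(F-\lambda\sqrt K)$. By subordination [24], for $\operatorname{Im}z>0$,

$$F(z)=\frac1{g_\mu(\omega)}=\omega-\int\frac{d\varrho(t)}{\omega-t},\qquad \omega=\frac zK+\Big(1-\frac1K\Big)F(z),$$

where $\varrho$ is a positive measure on $[a,b]$ of mass $\sigma^2$. Taking imaginary parts gives $\int|\omega-t|^{-2}d\varrho\le1/(K-1)$. Hence $|F(z)|\ge\sigma\sqrt{K-1}-C'$ for $|z|\le2CK$. If $\lambda<\sigma$ and $K$ is large, the transform is bounded on this region, so the limit measure has no atoms.

**Part (c).** Put $\Lambda=\lambda^2\Phi<1$. Let $\mathcal T$ be the set of matrices with norm at most $b-a+1$ whose spectral moments up to order $\deg V$ are within $d^{-1/2}$ of those of $\mu$. For large $K$, (F1) shows that the event $\mathcal E=\{Y_k\in\mathcal T\text{ for all }k\}$ has probability tending to one.

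Let $\mathcal L_v$ be one client's likelihood ratio against $Q_V$. For unit vectors $v,v'$, put $A=\theta vv^\top$, $A'=\theta v'v'^\top$ and $q=\langle v,v'\rangle$. Substituting $X=Y-A-A'$ gives

$$\mathbb E_{Q_V}[\mathcal L_v\mathcal L_{v'}\mathbf 1_{\mathcal T}]=\mathbb E_{X\sim Q_V}\big[e^{d\Delta(X)/2}\,\mathbf 1_{\mathcal T}(X+A+A')\big],$$

where $\Delta(X)=\operatorname{tr}[V(X+A+A')-V(X+A)-V(X+A')+V(X)]$.

The indicator confines $X$ to a conjugation-invariant set with bounded norm and moments within $o(1)$ of those of $\mu$. Write $V'=\sum_n\alpha_nt^n$. On this set,

$$\Delta(X)=\theta^2\sum_n\alpha_n\sum_{i+j=n-1}(v^\top X^iv')(v^\top X^jv')+O(\theta^3).$$

Given the spectrum of $X$, the double sum is $O(1)$-Lipschitz in the eigenvector matrix. By (1) with $f=V'$, its mean is $q^2\Phi+o(1)$. So (F3) bounds the expectation by $\exp(d(\theta^2\Phi q^2/2+C\theta^3))$. For $K$ clients the bound is $\exp(d(\Lambda q^2/2+\eta))$, with $\eta=C'K^{-1/2}$.

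Let $p=\lceil\eta d\rceil$. Write $\langle v,\hat v\rangle^{2p}=\langle v^{\otimes2p},\hat v^{\otimes2p}\rangle$, change measure to $Q_V^{\otimes K}$, average over $v$, and apply Cauchy–Schwarz. For independent uniform $v,v'$, the density of $q$ is at most $C\sqrt d\,e^{-dq^2/2}$. Therefore

$$\big(\mathbb E[\langle v,\hat v\rangle^{2p}\mathbf 1_{\mathcal E}]\big)^2\le\mathbb E\big[q^{2p}e^{d(\Lambda q^2/2+\eta)}\big]\le C\sqrt d\,\Big(\frac{2p}{(1-\Lambda)d}\Big)^p .$$

Jensen's inequality gives $\limsup_d\mathbb E\langle v,\hat v\rangle^2\le\sqrt{2\eta/(1-\Lambda)}=O(K^{-1/4})$. ∎

### A.3 Proof of Corollary 3.2

The free central limit theorem and the norm bound in part (b) give the server limit $1/4$. The client limit is $\sigma^2/b^2$. Under the hypotheses, $\chi$ is a non-constant even polynomial with nonnegative coefficients. So $\mu$ is a semicircle law reweighted by a strictly increasing function of $|t|$, and $\sigma^2>b^2/4$.

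Next, with expectations under $\mu$,

$$\frac12\,\frac{d}{d\tau}\log e(f_\tau)\Big|_{\tau=0^+}=\frac{\mathbb E|t|}{\mathbb Et^2}-\frac{\mathbb E|V'|}{\mathbb E[tV']} .$$

This has the sign of the covariance of $|t|$ and $V'(t)/t$ under the probability measure proportional to $|t|\,d\mu$. Both functions increase strictly with $|t|$, so the covariance is positive. ∎

### A.4 A Transport Inequality for One Client

In this subsection, $\Gamma$ is a deterministic diagonal matrix with $\overline{\operatorname{tr}}\,\Gamma=1$ and spectrum in $[1/M,M]$. The matrix $U$ is Haar on $SO(d)$, and

$$G=U\Gamma U^\top,\qquad H=I-G^{-1},\qquad c=\overline{\operatorname{tr}}(H^2G).$$

Note that $HG=G-I$ has trace zero. Constants depend only on $M$ and their subscripts, and $R\ge\log d$. Define

$$\mathcal W(y\mid Z)=\inf\{\|y-\omega\|:\ \omega\sim N(0,cI)\text{ independent of }Z\},$$

where the infimum is over couplings. It is $1$-Lipschitz in $y$ and does not decrease when $Z$ is enlarged.

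We use four elementary facts.

**(E1)** Let $[y]=y+d^{-1/2}g$, with $g$ a fresh standard Gaussian vector. Then $\|[y]-y\|=1$. The Gaussian channel bound gives $I(U;[y]\mid Z)\le\frac d2\log(1+\|y\|^2)$.

**(E2)** If $e$ is $Z$-measurable and $\Sigma\succeq I/M$, then

$$\mathrm{KL}(y+e\mid Z\,\|\,N(0,\Sigma))\le2\,\mathrm{KL}(y\mid Z\,\|\,N(0,\Sigma))+M\|e\|^2.$$

To see this, expand the Gaussian density and use that a law with mean $m$ has divergence at least $m^\top\Sigma^{-1}m/2$.

**(E3)** Suppose $\mathrm{KL}(y\mid U,Z\,\|\,N(0,\Sigma_U))=O(d)$, where $\Sigma_U$ and $\Sigma_U^{-1}$ are bounded. Then $I(U;y\mid Z)\le\mathrm{KL}(y\mid U,Z\,\|\,N(0,I))=O(d)$.

**(E4)** Suppose the law of $z$ given $y$ is invariant under rotations fixing $y$, and let $s\ge0$. Then there is a standard Gaussian $g$, independent of $y$, with

$$\|z-sg\|\le C\Big(s+\big\|\langle z,y/|y|\rangle\big\|+\big\||z|-s\sqrt d\big\|\Big).$$

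To construct it, give the components of $z$ and $g$ orthogonal to $y$ the same direction. The same holds for a rotation-invariant $z$, with $y$ omitted.

The first lemma says that a short description of $H$ cannot predict its action on a nearly isotropic vector.

**Lemma A.2.** *Suppose $I(U;Z)\le Rd$ and $\mathrm{KL}(\zeta\mid U,Z\,\|\,N(0,I))\le\delta$. Put $a_0=\overline{\operatorname{tr}}H$ and $s_0^2=\overline{\operatorname{tr}}H^2-a_0^2$. There is a standard Gaussian $g$, independent of $(\zeta,Z)$, with*

$$\|H\zeta-a_0\zeta-s_0g\|^2\le C(R+\delta).$$

*Proof.* Let the columns of $\Xi$ be $d$ conditionally independent copies of $\zeta$ given $(U,Z)$. Then $I(U;Z,\Xi)\le(R+\delta)d$. By (F3), there is a copy $H^\circ$ of $H$, independent of $(Z,\Xi)$, with $\mathbb E\|H-H^\circ\|_F^2\le C(R+\delta)$. There is also a standard Gaussian matrix $\Xi^\circ$ with $\mathbb E\|\Xi-\Xi^\circ\|_F^2\le2d\delta$. Now

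$$\|(H-H^\circ)\Xi\|_F\le\|H-H^\circ\|_F\,\|\Xi^\circ\|_{\rm op}+C\|\Xi-\Xi^\circ\|_F .$$

The norm $\|\Xi^\circ\|_{\rm op}$ has a Gaussian tail beyond $2\sqrt d$, and $\|H-H^\circ\|_F^2\le Cd$ always. So the left side has second moment at most $Cd(R+\delta)$. Choosing one column gives a coupling in which $H^\circ$ is independent of $(\zeta,Z)$ and $\|(H-H^\circ)\zeta\|^2\le C(R+\delta)$.

Put $z=(H^\circ-a_0I)\zeta$. By the Poincaré inequality on the sphere, both $\langle z,\zeta/|\zeta|\rangle$ and $|z|-s_0|\zeta|$ have conditional second moment at most $C|\zeta|^2/d$. By (F3), $\||\zeta|-\sqrt d\|^2\le C(1+\delta)$. Apply (E4) conditionally on $Z$. ∎

Next we allow the covariance of the vector to depend on $U$.

**Lemma A.3.** *If $I(U;Z)\le Rd$ and $\mathrm{KL}(\xi\mid U,Z\,\|\,N(0,G))\le\delta$, then $\mathcal W(H\xi\mid\xi,Z)^2\le C(R+\delta)$.*

*Proof.* Since $\|\xi\|^2\le C(d+\delta)$, we may assume $\delta\le d$. Put $\beta^2=1/(2M)$ and $G'=G-\beta^2I$. A vector with law $N(0,G)$ splits as $\beta\zeta+\xi'$ with $(\zeta,\xi')\sim N(0,I)\otimes N(0,G')$. Split $\xi$ using the same conditional law given the sum and $U$. Given $(U,Z)$, the pair $(\zeta,\xi')$ then has divergence at most $\delta$ from this product law.

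*Step 1: the anisotropic part.* Let $A=(\xi',[H\xi'])$. By (F3), $\|\xi'-G'^{1/2}g_0\|^2\le C\delta$ for a standard Gaussian $g_0$ independent of $(U,Z)$. Take $U^\circ$ from (F3), independent of $Z$ and generated from $(U,Z)$ with fresh randomness. Then $g_0$ is independent of $(U,U^\circ,Z)$.

Replacing $U$ by $U^\circ$ in $(G'^{1/2}g_0,\,HG'^{1/2}g_0)$ therefore costs at most $C\,\mathbb E\|U-U^\circ\|_F^2\le CR$ in mean square. The resulting pair $(y,z)$ is independent of $Z$ and rotation invariant.

Put $a'=\overline{\operatorname{tr}}(HG')/\overline{\operatorname{tr}}\,G'$. Apply (E4) first to $y$, and then to $z-a'y$ given $y$. The error terms are $O(1)$ by concentration of Gaussian norms and quadratic forms. We obtain a centered Gaussian pair $A^\circ=(\xi^\circ,\eta^\circ)$, independent of $Z$, with

$$\|A-A^\circ\|^2\le C(R+\delta),\qquad \operatorname{Cov}A^\circ=\begin{pmatrix}\overline{\operatorname{tr}}\,G'&\overline{\operatorname{tr}}\,HG'\\ \overline{\operatorname{tr}}\,HG'&\overline{\operatorname{tr}}\,H^2G'\end{pmatrix}\otimes I .$$

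Keeping the joint law of $(A,Z,A^\circ)$, we regenerate $A^\circ$ from $(A,Z)$ with fresh randomness.

*Step 2: the isotropic part.* Let $Z'=(Z,A,A^\circ)$. By (E1) and (E3), $I(U;Z')\le CRd$. By the chain rule, $\mathrm{KL}(\zeta\mid U,Z'\,\|\,N(0,I))\le\delta$. Lemma A.2 gives a standard Gaussian $g$, independent of $(\zeta,Z')$, with $\|H\zeta-a_0\zeta-s_0g\|^2\le C(R+\delta)$.

*Step 3: recombination.* Put

$$\tilde\zeta=\zeta+(\xi'-\xi^\circ)/\beta,\qquad\tilde\eta=\eta^\circ+\beta(a_0\tilde\zeta+s_0g).$$

Then $\xi=\xi^\circ+\beta\tilde\zeta$ exactly, and $\|H\xi-\tilde\eta\|^2\le C(R+\delta)$. By (E2), convexity and the chain rule, the law of $(A^\circ,\tilde\zeta,g)$ given $Z$ has divergence at most $C(R+\delta)$ from $\operatorname{Law}(A^\circ)\otimes N(0,I)^{\otimes2}$.

Under this product law, $(\xi,\tilde\eta)$ is Gaussian. Its coordinate variances are $\overline{\operatorname{tr}}\,G=1$ and $\overline{\operatorname{tr}}\,H^2G=c$, and its cross-covariance is $\overline{\operatorname{tr}}\,HG=0$. Data processing and the chain rule give $\mathrm{KL}(\tilde\eta\mid\xi,Z\,\|\,N(0,cI))\le C(R+\delta)$. Apply (F3). ∎

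The constant in Lemma A.3 is not sharp. We obtain a sharp one by applying the lemma to short increments of the Föllmer process, after removing their drift.

**Proposition A.4.** *Let $\mathcal F$ be a random element that determines $(U,\Pi)$, where $I(U;\Pi)\le Rd$. Suppose that given $\mathcal F$, the vector $x$ has density $e^\psi$ relative to $N(0,G)$, and that $h=\nabla\psi(x)$ satisfies $\|h\|^2\le Md$. Then for every $\varepsilon>0$,*

$$\mathcal W(Hx\mid x,\Pi)\le\|(G-I)h\|+\varepsilon\|h\|+C_\varepsilon\sqrt R .$$

*Proof.* Run the process of (F4) conditionally on $\mathcal F$. Since $h_t$ is a martingale, $m(t)=\mathbb E\,h_t^\top Gh_t$ is nondecreasing, with $m(1)\le M\|h\|^2$.

*Step 1: choosing a scale.* Let $\delta_n=\int_{1-1/n}^1\big(m(t)-m(1-\frac1n)\big)dt$. For an integer $J\ge2$,

$$n\delta_n\le m\big(1-\tfrac1{nJ}\big)-m\big(1-\tfrac1n\big)+m(1)/J .$$

Summing over $n=J,J^2,\dots,J^J$ shows that one of these values satisfies

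$$n\delta_n\le2M\|h\|^2/J. \tag{5}$$

Fix this $n$. Let $\xi_i=X_{i/n}-X_{(i-1)/n}$ and $h^{(i)}=\mathbb E[h\mid\mathcal F,\xi_{-i}]$, where $\xi_{-i}$ lists the other increments. By (F4) and orthogonality of martingale increments,

$$\mathrm{KL}\big(\sqrt n\,\xi_i-Gh^{(i)}/\sqrt n\ \big|\ \mathcal F,\xi_{-i}\ \big\|\ N(0,G)\big)\le\delta_n/2 \tag{6}$$

for $i=n$. The increments are exchangeable given $\mathcal F$, so (6) holds for every $i$.

*Step 2: one increment.* Put $\eta_i=\sqrt n\,H\xi_i$ and

$$Z_i=\big(\Pi,\xi_{-i},[\eta_1],\dots,[\eta_{i-1}],[Gh^{(i)}]\big),\qquad\tilde\xi_i=\sqrt n\,\xi_i-[Gh^{(i)}]/\sqrt n .$$

Given $\mathcal F$, the increments have divergence at most $M\|h\|^2/2=O(d)$ from $N(0,G/n)^{\otimes n}$. So (E1) and (E3) give $I(U;Z_i)\le C_nRd$.

The variable $Z_i$ is a function of $(\mathcal F,\xi_{-i})$ and independent noise. Hence (6), (E2) and convexity give $\mathrm{KL}(\tilde\xi_i\mid U,Z_i\,\|\,N(0,G))\le\delta_n+M$.

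The pair $(\tilde\xi_i,Z_i)$ determines $E_i=(\Pi,\xi_1,\dots,\xi_n,[\eta_1],\dots,[\eta_{i-1}])$. Also, $[\eta_i]-H\tilde\xi_i$ equals $(G-I)h^{(i)}/\sqrt n$ up to $O(1)$ in $L^2$. Lemma A.3 and Jensen's inequality now give

$$\mathcal W([\eta_i]\mid E_i)\le\|(G-I)h\|/\sqrt n+C\sqrt{\delta_n}+C_n\sqrt R, \tag{7}$$

where $C$ does not depend on $n$.

*Step 3: summing.* Let $\omega_i$ attain the left side of (7), generated from $(E_i,[\eta_i])$ with fresh randomness. The earlier $\omega_j$ are functions of $E_i$ and independent randomness. So $\omega_1,\dots,\omega_n$ are independent $N(0,cI)$ vectors, jointly independent of $(x,\Pi)$.

Comparing $Hx=n^{-1/2}\sum_i\eta_i$ with $n^{-1/2}\sum_i\omega_i$ gives

$$\mathcal W(Hx\mid x,\Pi)\le\|(G-I)h\|+C\sqrt{n\delta_n}+C_n\sqrt R .$$

Use (5) with $J$ large. Since $n\le J^J$, the last constant depends only on $\varepsilon$ and $M$. ∎

### A.5 Proof of Theorem 3.3

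Multiply $v$ by an independent radius to obtain $x\sim N(0,I)$ with $v=x/|x|$. Let $s_k$ be client $k$'s score, the gradient in $x$ of the log-density of $Y_k$ given $x$.

Let $U_k\in SO(d)$ be an eigenvector matrix of $Y_k$, with eigenvalues in increasing order and uniformly random admissible signs. It is Haar distributed. Let $\Gamma_k$ be $\operatorname{diag}(1/\varphi_k(\gamma_i))$, rescaled by a factor $1+O(1/d)$ to have trace $d$. Define $G_k,H_k,c_k,\mathcal W_k$ as in A.4. Then $\overline{\operatorname{tr}}(G_k-I)^2\to\kappa_k$.

**Lemma A.5 (The local posterior is nearly Gaussian).** $\|s_k-H_kx\|\le C$.

*Proof.* Drop the index $k$. Differentiation gives $s=\theta\frac d{|x|}(I-vv^\top)V'(W)v$. The radius is independent of everything else, and both $d/|x|$ and $|x|$ equal $\sqrt d+O(1)$ in $L^2$. So it suffices to show

$$\|\theta(I-vv^\top)V'(W)v-Hv\|=O(d^{-1/2}).$$

By (F1) and concentration on the sphere, $v^\top W^jv=\int t^jd\mu+O(d^{-1/2})$ in every $L^p$. In particular, $v^\top V'(W)v=O(d^{-1/2})$. The identity $Y^n-W^n=\theta\sum_{i+j=n-1}Y^ivv^\top W^j$ then gives

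$$\theta V'(W)v=\theta V'(Y)v-\theta^2P(Y)v+O(d^{-1/2})=(I-\varphi(Y))v+O(d^{-1/2}).$$

It remains to compare $\varphi(Y)$ with $G^{-1}$. It is enough that $|\lambda_i(Y)-\gamma_i|\le d^{-1/2}$ for all $i$, outside an event of superpolynomially small probability. Interlacing and (F1) give all these inequalities except the upper bound on $\lambda_d(Y)$.

For that bound, put $z=b+d^{-1/2}$. On the event in (F1), $(z-W)^{-1}$ is positive, with norm at most $2\sqrt d$ and normalized trace at most $g_\mu(b)+o(1)$. Since $\theta g_\mu(b)<1$, the Hanson–Wright inequality gives $\theta v^\top(z-W)^{-1}v<1$ with probability $1-O(e^{-c\sqrt d})$. This implies $\lambda_d(Y)<z$. ∎

**Step 1: the potential.** Given $(Y_j,U_j)$, the score of the posterior of $x$ relative to $N(0,G_j)$ is $s_j-H_jx$. Proposition A.4 with empty $\Pi$, together with Lemma A.5, gives a vector $u_j\sim N(0,c_jI)$, independent of $x$, with

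$$\|u_j-s_j\|^2\le C\log d .$$

Generate $u_j$ from $(x,s_j)$ with fresh randomness. The triples $(Y_j,U_j,u_j)$ are independent given $x$. So $u_j$ is independent of $x$ and the other clients' triples jointly.

By fixing its randomness, we may assume the protocol is deterministic. Let $\Pi$ be the board after some number of rounds, possibly with one further message. Each value of $\Pi$ corresponds to a product event $\bigcap_j\{Y_j\in\mathcal A_j\}$. So the triples remain independent given $(x,\Pi)$.

In the chain rule for $I(Y_k;\Pi\mid x)$, only client $k$'s messages contribute. By (F3), $I(Y_k;x)\le\frac12\|s_k\|^2\le Cd$. Therefore

$$I(U_k;x,\Pi)\le Cd+B\le CRd. \tag{8}$$

Define $D_j=\mathcal W_j(u_j\mid x,\Pi)^2$. Let $u_j^\circ$ attain this distance, generated from $(u_j,x,\Pi)$ with fresh randomness. Put $e_j=u_j-u_j^\circ$ and $m_j=\mathbb E[u_j\mid x,\Pi]=\mathbb E[e_j\mid x,\Pi]$.

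**Step 2: the other clients cannot align with $G_k$.** Fix $k$ and put $\Theta=(G_k-I)^2$. For distinct $j,l\ne k$, conditional independence followed by unconditional independence gives

$$\mathbb E\,m_j^\top\Theta m_l=\mathbb E\,u_j^\top\Theta u_l=0.$$

In the same way, $m_1,\dots,m_K$ are orthogonal in $L^2$. Also $\|m_j\|^2\le D_j$.

For $j\neq k$, Jensen's inequality gives $\mathbb E\,m_j^\top\Theta m_j\le\mathbb E\,e_j^\top\Theta e_j$. Let $\Theta_0=\Theta-(\overline{\operatorname{tr}}\,\Theta)I$ and $\bar\Theta_0=\mathbb E[\Theta_0\mid x,\Pi]$. Each of $u_j$ and $u_j^\circ$ is isotropic and independent of $G_k$, so

$$\mathbb E\,u_j^\top\Theta_0u_j=\mathbb E\,u_j^{\circ\top}\Theta_0u_j^\circ=0 .$$

Expanding $u_j=u_j^\circ+e_j$ and using conditional independence,

$$\mathbb E\,e_j^\top\Theta_0e_j=-2\,\mathbb E\,e_j^\top\bar\Theta_0u_j^\circ\le2\big(D_j\,c_j\,\mathbb E\|\bar\Theta_0\|_F^2\big)^{1/2}.$$

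By (8) and (F3), $\Theta_0$ is within mean squared Frobenius distance $CR$ of a copy that is independent of $(x,\Pi)$. That copy has mean zero, so $\mathbb E\|\bar\Theta_0\|_F^2\le CR$. Altogether,

$$\Big\|(G_k-I)\sum_{j\ne k}m_j\Big\|^2\le\sum_{j\ne k}\Big((\kappa_k+o(1))D_j+C\sqrt{RD_j}\Big). \tag{9}$$

**Step 3: proof of (3).** Given $\mathcal F=(Y_k,U_k,\Pi)$, the posterior of $x$ is proportional to its posterior given $Y_k$ times $\prod_{j\ne k}\mathbb P(Y_j\in\mathcal A_j\mid x)$. These factors are smooth positive functions of $x/|x|$, with logarithmic gradients $\mathbb E[s_j\mid x,\Pi]$. The score relative to $N(0,G_k)$ is therefore

$$h=(s_k-H_kx)+\sum_{j\ne k}\mathbb E[s_j\mid x,\Pi].$$

It satisfies $\|h-\sum_{j\ne k}m_j\|^2\le C\log d$ and $\|h\|^2\le Cd$. Since $\|u_k-H_kx\|^2\le C\log d$, Proposition A.4 gives

$$\sqrt{D_k}\le\Big\|(G_k-I)\sum_{j\ne k}m_j\Big\|+\varepsilon\Big(\sum_{j\ne k}D_j\Big)^{1/2}+C_\varepsilon\sqrt R .$$

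Insert (9), square, and absorb the cross terms by Young's inequality. After renaming $\varepsilon$, this is (3).

**Step 4: iteration.** Let $\Pi_t$ be the board after $t$ rounds. Let $\Delta_t=\max_kD_k(\Pi_t)/p_k$, where $p$ is the Perron vector of (2). Then $\Delta_0=0$ and every $\Delta_t$ is finite.

If $\rho<1$, apply (3) to $\Pi_T$. This gives $\Delta_T\le(1+\varepsilon)\rho\Delta_T+C_\varepsilon R$. For small $\varepsilon$, it follows that $\Delta_T\le CR$.

If $\rho\ge1$, apply (3) to $\Pi_{t-1}$ together with client $k$'s message in round $t$. For this board, $\mathcal A_k$ is the same as for $\Pi_t$, and every other $\mathcal A_j$ is the same as for $\Pi_{t-1}$. The conditional law of $u_j$ depends only on $(x,\mathcal A_j)$. Hence

$$\Delta_t\le(1+\varepsilon)\rho\,\Delta_{t-1}+C_\varepsilon R .$$

After renaming $\varepsilon$, we get $\Delta_T\le C_\varepsilon(\rho+\varepsilon)^TR$.

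**Step 5: the overlap.** Given $\Pi_T$, the score of the posterior of $x$ relative to $N(0,I)$ is $\sum_j\mathbb E[s_j\mid x,\Pi_T]$. Its squared $L^2$ norm is at most $C(\Delta_T+\log d)$. By (F3), there is a standard Gaussian $x^\circ$, independent of $\Pi_T$, with $\|x-x^\circ\|^2\le C(\Delta_T+\log d)$. Thus

$$d\,\mathbb E\langle v,\hat v\rangle^2=\mathbb E\langle x,\hat v\rangle^2\le2+2\|x-x^\circ\|^2\le C(\Delta_T+\log d).$$

Both parts of the theorem follow. ∎

## Appendix B: Convergence Analysis

One cycle of FedNB multiplies $X$ by the symmetric matrix

$$S=\sum N_{k_1}N_{k_2}\cdots N_{k_L},$$

where the sum is over words with consecutive indices distinct. Let $z_L=\sum\kappa_{k_1}\cdots\kappa_{k_L}$, over the same words. Comparison with the Perron vector gives $z_L\asymp\rho^L$, uniformly in $L$.

### B.1 Technical Lemmas

**Lemma B.1 (Signal).** *For fixed $L$, $v^\top Sv\to z_L$ in probability.*

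*Proof.* We have $\int n_k\,d\mu_k=0$ and $\int n_k\,d\nu_k=\kappa_k$. So $n_k(y_k)\Omega\in\kappa_k\Omega+\mathcal H_k^\circ$. On words starting with a letter other than $k$, the operator $n_k(y_k)$ equals $n_k(w_k)$, which prepends a letter $k$.

By induction, $n_{k_1}(y_{k_1})\cdots n_{k_L}(y_{k_L})\Omega$ equals $\kappa_{k_1}\cdots\kappa_{k_L}\Omega$ plus words starting with $k_1$. Apply Lemma A.1. ∎

**Lemma B.2 (Noise).** *There is a constant $C\ge1$ with the following property. For every $L\ge2$ there is $r_0$ such that, with probability tending to one, all but $r_0$ eigenvalues of $S$ have modulus at most $CL\rho^{L/2}$.*

*Proof.* Let $S^0$ be $S$ with $W_k$ in place of $Y_k$, and let $\mathsf s^0$ be its free model. Expand each factor by (4) with $f=n_k$, and put $\ell=\sum_k\ell_k$ and $\pi=\sum_k\pi_k$.

For $j\ne k$, the products $\ell_j^*\ell_k$, $\ell_j^*\pi_k$, $\pi_j\ell_k$ and $\pi_j\pi_k$ vanish. So do $\ell_k^2$, $\ell_k\pi_k$ and their adjoints. Therefore

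$$\mathsf s^0=\ell^L+\ell^{*L}+\sum_{i+j=L-1}\ell^i\pi\ell^{*j}+\sum_{i+j=L-2}\ell^i\Big(\ell\ell^*-\sum_k\ell_k\ell_k^*\Big)\ell^{*j}.$$

The terms $\ell_{k_1}\cdots\ell_{k_i}$ of $\ell^i$ have orthogonal ranges, so $\|\ell^i\|_{\rm op}^2\le z_i$. Hence $\|\mathsf s^0\|_{\rm op}\le CL\rho^{L/2}$, and Lemma A.1 transfers this bound to $S^0$.

Finally, replace each $n_k$ by a polynomial so close that $S$ and $S^0$ change by at most $1$ in norm. The two polynomial versions differ by a matrix of bounded rank. Weyl's inequality for singular values finishes the proof. ∎

### B.2 Proof of Theorem 4.1

**Lower bound.** Here $T=O(\log d)$ and $R=O(r\log^2d)$. Apply Theorem 3.3(b) with a sufficiently small parameter. It bounds the overlap by $O\big((r/d)^{\varepsilon/2}\log^2d\big)$, which tends to zero.

**Upper bound.** Put $\alpha=z_L/3$ and $\beta=CL\rho^{L/2}$, and take $r_0$ from Lemma B.2. Since $\frac2L\log(\alpha/\beta)\to\log\rho$, we can fix $L$ so large that $\alpha>\beta$ and

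$$m=\Big\lceil\frac{(1+\varepsilon/3)\log(d/r)}{2\log(\alpha/\beta)}\Big\rceil$$

satisfies $mL\le(1+\varepsilon)T^\star$ for large $d$. The statements below hold with probability tending to one.

Let $F$ be the span of the eigenvectors of $S$ with eigenvalue at least $\alpha$, and let $\mathsf P_F$ be the projection onto it. Lemma B.1 gives $v^\top Sv\ge2\alpha$, and $\|S\|_{\rm op}\le C_L$. Hence $|\mathsf P_Fv|^2\ge\alpha/C_L$. Put $u=\mathsf P_Fv/|\mathsf P_Fv|$.

Let $E\supseteq F$ be the span of the $r_0$ eigenvectors whose eigenvalues have largest modulus. The initial matrix $X_0$ is independent of $S$. So $\|X_0\|_{\rm op}\le3\sqrt d$, and $\mathsf P_EX_0$ has $r_0$ singular values of size at least $\sqrt r/2$. Choose $y\in\mathbb R^r$ with

$$\mathsf P_EX_0y=(S|_F)^{-m}u,\qquad|y|\le2\alpha^{-m}/\sqrt r .$$

There are $O(\log d)$ rounds, and each applies a linear map of bounded norm. So $O(\log d)$ bits per entry suffice to make the final iterate satisfy $\|X-S^mX_0\|_{\rm op}\le1$. By Lemma B.2,

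$$|Xy-u|\le4\sqrt d\,\beta^m|y|,\qquad\sigma_{r_0+1}(X)\le4\sqrt d\,\beta^m .$$

Let $\mathsf P$ project onto the top $r_0$ left singular vectors of $X$. Then

$$|(I-\mathsf P)u|\le|Xy-u|+\sigma_{r_0+1}(X)\,|y|\le16\sqrt{d/r}\,(\beta/\alpha)^m\to0 .$$

It follows that $|\mathsf Pv|\ge\langle v,u\rangle-o(1)$. The output therefore has overlap at least $\alpha/(C_Lr_0)-o(1)$, which is bounded away from zero. ∎
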